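# Asymptotic Level Density of the Elastic Net under Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The magnification law of the Elastic Net has been derived formally for one-dimensional maps. We study rigorously the ground states of large nets with a $k$-dimensional neural layer, for a continuous positive stimulus density on a convex body in $\mathbb R^d$. For all $k<d$ the density of neurons obeys a universal law: a relation to the local stimulus density that does not involve position. In the subsequent limit of a continuous layer, the two-dimensional layer has the information-optimal magnification exponent 1 at every fixed value of the rescaled tension, and no other $k<d$ has this property. Two further limits give the exponent $d/(d+2)$ and, for chains, $(d-1)/(d+1)$. For $k=d=1$ we find the law in closed form at every resolution. For $k=d\ge2$ we show that no universal law exists.

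A self-organizing feature map represents an input space by a layer of neurons, with adjacent neurons responding to similar stimuli. Its magnification law tells how many neurons are spent on stimuli of a given probability. Information theory asks for proportionality, that is, for a power law with exponent 1 [1]. The one-dimensional Kohonen map has exponent $2/3$ [2], and several modified learning rules have been designed to control the exponent [3].

For the Elastic Net of Durbin and Willshaw [4], Claussen and Schuster [5] obtained a one-dimensional law by a saddle point expansion. It is local, but it reaches exponent 1 only when the tension that orders the map becomes negligible. In higher dimensions they expected that the density depends in general on the whole stimulus distribution.

As a model of the cortex, however, the Elastic Net is a two-dimensional layer folded into a feature space of higher dimension [6]. We show that this reduction of dimension removes both difficulties. A folded layer can be cut and rejoined at negligible cost, which makes the law local (Theorem 1). For a continuous layer of dimension two, the tension then drops out of the law (Theorem 2). All results concern states of asymptotically minimal energy. We do not prove that a learning rule finds these states.

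## 1 The Elastic Net with a $k$-Dimensional Layer

Let $1\le k\le d$. Let $V\subset\mathbb R^d$ be a convex body and $P$ a continuous, strictly positive probability density on $V$. A *sheet* of side $n$ is a map $w:\{1,\dots,n\}^k\to\mathbb R^d$. It has $\#w=N=n^k$ neurons and the elastic energy
$$D(w)=\tfrac12\sum_{r\sim r'}|w_r-w_{r'}|^2,$$
with one spring for each pair of nearest neighbours. For a family of sheets, $\#$ and $D$ denote the sums over its members. The Elastic Net has the energy
$$E(w)=-\sigma^2\int_V P(v)\ln\sum_r e^{-|v-w_r|^2/2\sigma^2}\,dv+\kappa D(w).\tag{1}$$
Projection onto $V$ raises neither term, so we take all weights in $V$.

Put $L=N^{1/d}$. Resolution and tension both matter at the scale $1/L$ of the distance between neurons if
$$\sigma=s/L,\qquad\kappa=\tau/N,\qquad s\ge0,\quad\tau>0 .\tag{2}$$
We keep $s$ and $\tau$ fixed as $N\to\infty$. After dilating the input space by $L$, the quantity $L^2E$ becomes
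$$\mathcal E_L(w)=L^{-d}\Big(\int_{LV}P(x/L)\,U_w(x)\,dx+\tau D(w)\Big),\qquad U_X(x)=-s^2\ln\sum_{y\in X}e^{-|x-y|^2/2s^2}.\tag{3}$$
Here $X$ is a set of neuron positions, counted with multiplicity. For $s=0$ we use the winner-take-all limit $U^0_X=\frac12\operatorname{dist}(\cdot,X)^2$.

Always $U_X\le U_X^0$, and adding neurons can only lower $U_X$. Write $\langle\cdot\rangle_A$ for the mean over a set $A$. For $0<\epsilon\le1$, each term of the sum in (3) is at most $e^{-(1-\epsilon)U^0_X/s^2}e^{-\epsilon|x-y|^2/2s^2}$. Jensen's inequality therefore gives
$$\langle U_X\rangle_A\ge(1-\epsilon)\langle U^0_X\rangle_A-s^2\ln\big((2\pi s^2/\epsilon)^{d/2}\,\#X/|A|\big).\tag{4}$$
Take $\epsilon=1$ on $A\cap\{U_X<0\}$ and use $\ln y\le\sqrt y$. This bounds the negative part:
$$\int_AU_X^-\le C(|A|\,\#X)^{1/2}.\tag{5}$$
In particular, bounded $\mathcal E_L(w)$ implies $\int_{LV}|U_w|+D(w)=O(L^d)$.

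Finally, wherever $\operatorname{dist}(x,X)\le b$,
$$U_X(x)-U_{X\cup Y}(x)\le\sum_{y\in Y}\psi_b(x-y)\tag{6}$$
with an integrable function $\psi_b$. One can take $\psi_b(x)=s^2e^{(b^2-|x|^2)/2s^2}$ for $s>0$, and $\psi_b(x)=\frac12b^2\,1_{|x|\le b}$ for $s=0$.

## 2 Limit Densities and Universal Magnification

Consider sequences of sheets with $E\le\min E+o(N^{-2/d})$. A *limit distribution* is a weak accumulation point of the measures $\mu_N=N^{-1}\sum_r\delta_{w_r}$ for such a sequence. The density $M$ of its absolutely continuous part is the *magnification factor*. Following [5], a law for $M$ is *universal* if it relates $M(v)$ to $P(v)$ without reference to the position $v$. The law $M\propto P^\rho$ has *exponent* $\rho$.

To our knowledge, no such law has been proved for (1), and the formal result [5] covers only $k=d=1$. The closest rigorous results concern other energies. Vector quantization, which is the case $\sigma=\kappa=0$, has Zador's exponent $d/(d+2)$ [7]. Mosconi and Tilli [8] found the asymptotic density of optimal connected sets of prescribed length, which has exponent $(d-1)/(d+1)$ for squared distances. Kobayashi, Hayase and Kim [9] fit surfaces under a Sobolev constraint and give an asymptotic lower bound for the error.

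We use the method of Γ-convergence with a cell problem, as in [8]. The new difficulty is that the part of a sheet lying in a region of input space is not itself a sheet. The next section overcomes this. Lemma 1 is akin to the patching of travelling salesman tours [10] and to the construction of space-filling surfaces [11]. Unlike a construction that is optimal only up to a constant factor, ours has to preserve the energy to leading order.

## 3 Cutting and Refolding of the Neural Layer

In Sections 3 to 6 we assume $k<d$. In this section all sheets take values in $LV$, and $L$ is large in terms of all other constants.

A *parcel* is a sheet that is constant on the boundary of its lattice cube. This constant value is its *base point*.

**Lemma 1.** *Given $C_0,\delta>0$, there is $\ell_0$ with the following property. Fix $\ell_1,\ell_2\ge\ell_0$. Let $W$ be a family of parcels of sides $\ell_1$ or $\ell_2$ with $\#W\le C_0L^d$, and let $n^k\ge\#W+\delta L^d$. Then some sheet of side $n$ contains all neurons of $W$ and has elastic energy at most $D(W)+\delta L^d$.*

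*Proof.* A parcel can be surrounded by a collar of $t$ lattice layers, whose positions move in equal steps from its base point to a new one. If these points are at distance $O(t)$, each added neuron adds bounded energy. We use only such collars and constant parcels, so it suffices to bound the number of added neurons.

Fix $k/d<\alpha<1$ and treat the two sizes separately. Let $\ell$ be the current side, and suppose $t=\lceil\ell^\alpha\rceil\le L$. Divide input space into cubes of side $t$. In each cube containing base points, add fewer than $2^k$ constant parcels to make the number of parcels divisible by $2^k$. Lead them all to one of these base points by collars of width $t$. Then join them in groups of $2^k$ to parcels of side $2(\ell+2t)$.

This round adds at most $C\ell^{k-\alpha d}L^d$ neurons and then multiplies their number by at most $1+C\ell^{\alpha-1}$. Repeat until $t>L$. A last collar then gives all parcels of both families the same base point. Both exponents of $\ell$ are negative, and $\ell$ at least doubles in each round. For large $\ell_0$, the added neurons and the added energy are therefore each at most $\delta L^d/2$.

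The two final sides are $O(L^{1/\alpha})=o(L^{d/k})$. Hence the parcels fit into the lattice cube of side $n$ if we fill it slab by slab, first with one size and then with the other. Put all remaining neurons at the common base point. ∎

**Lemma 2.** *Given $C_0,\delta,\ell_0$, there are $\ell\ge\ell_0$, $n_0$ and $\Delta$ with the following property. Let $W$ be a family of sheets of sides at least $n_0$, with $\#W+D(W)\le C_0L^d$. After deleting or moving at most $\delta L^d$ neurons, one can rewire $W$ into a family $W'$ of parcels of side $\ell$ and diameter at most $\Delta$, with $D(W')\le D(W)+\delta L^d$.*

*Proof.* Let $\|\cdot\|$ be the $\ell^2$ norm over the lattice. For a sheet of side $q$ with mean $\bar w$, the Poincaré inequality reads $\|w-\bar w\|^2\le Cq^2D(w)$.

*Changing boundary values.* Let $w,w^*$ have side $q$, and let $1/q\le\theta<1$. Put
$$\chi_r=\min\{1,\operatorname{dist}(r,\text{boundary})/(\theta q)\},\qquad w'=w^*+\chi(w-w^*).$$
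Then $w'=w^*$ on the boundary, and $w'=w$ except on a fraction $C\theta$ of the sites. Let $\tilde\chi$ be the mean of $\chi$ over the two ends of a spring, and let $D^*$ be the elastic energy with weights $1-\tilde\chi$. Along each spring,
$$\nabla w'=\tilde\chi\nabla w+(1-\tilde\chi)\nabla w^*+(\tilde w-\tilde w^*)\nabla\chi .$$
By convexity of the square, $D^*(w^*)\le D^*(w)$ implies
$$D(w')^{1/2}\le D(w)^{1/2}+C\|w-w^*\|/(\theta q).\tag{7}$$

*Cutting.* Take $K\ge1$, an integer $T\ge1/\theta$, and a multiple $q$ of $T$. Cut the sheets into blocks of side $q$. Delete the remainders and the blocks with $D>Kq^k$. This deletes at most $C(q/n_0+1/K)L^d$ neurons.

Divide each block into $T^k$ equal subblocks. Its *type* is the list of their means, rounded to the grid $(q/T)\mathbb Z^d$. The Poincaré inequality on the subblocks shows that two blocks of one type satisfy
$$\|w-w^*\|\le C(Kq^k)^{1/2}\,q/T.$$
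The same inequality on the block shows that the means of its subblocks lie within $C_{K,T}\,q$ of each other. So there are at most $C_{K,T}(L/q)^d$ types.

Form groups of $T^k$ blocks of equal type and delete the blocks left over. This deletes at most $C_{K,T}\,q^{k-d}L^d$ neurons. Here the assumption $k<d$ enters.

*Folding.* In each group let $w^*$ be a block with least $D^*$, and give all other blocks its boundary values. By (7), the energy of each block rises by at most $CKq^k/(\theta T)$.

Arrange the group in an array indexed by $a\in\{1,\dots,T\}^k$, reversing the $i$-th lattice coordinate of a block whenever $a_i$ is even. Facing neurons of adjacent blocks then have equal positions, so the new springs have length zero. The resulting sheet $z$ has side $\ell=Tq$ and satisfies
$$D(z)\le CK\ell^k,\qquad\|z-\overline{w^*}\|^2\le CK\ell^kq^2.$$
Now give $z$ the constant boundary value $\overline{w^*}$. By (7), with $\ell$ in place of $q$, this costs at most $CK\ell^k/(\theta T)$. We obtain a parcel whose energy, and hence diameter, is bounded independently of $L$.

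Altogether we have moved at most $C\theta L^d$ neurons and added at most $CKL^d/(\theta T)$ to the energy. Choose $K,\theta,T,q,n_0$ in this order. ∎

**Lemma 3.** *Let $V$ be divided into convex bodies $V_1,\dots,V_J$. Given $C_0,\delta>0$, there is $n_0$ with the following property. Let $W$ be a family of sheets of sides at least $n_0$, with $0<\#W+D(W)\le C_0L^d$. Let $N_j$ count its neurons within distance $\sqrt L$ of $LV_j$, and let $n_j^k\ge N_j+\delta L^d$. Then there are sheets $w^j$ of sides $n_j$ that together contain all but $\delta L^d$ neurons of $W$, and*
$$\sum_jD(w^j)\le D(W)+\delta L^d,\qquad\sum_j\int_{LV_j}(U_{w^j}-U_W)^+\le\delta L^d.$$

*Proof.* Assume $\delta\le1$ and put $\delta_1=\delta/(3J)$. Take $\ell_0$ from Lemma 1 for $C_0+1$ and $\delta_1$. For large $b$, we can place constant parcels of side $\ell_0$, with at most $\delta_1L^d$ neurons in total, so that every point of $LV_j$ is within distance $b$ of one of them. Call these the background of $LV_j$.

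Next apply Lemma 2 with tolerance $\delta_1/(1+\|\psi_b\|_1)$. Assign each resulting parcel to one set $LV_j$ containing its base point. By Lemma 1, join the parcels assigned to $LV_j$ and its background to a sheet $w^j$ of side $n_j$. All claims except the last are then immediate.

Apply (6) with $X=w^j$, and with $Y$ the neurons of $W$ that were not carried into $w^j$. Integrate over the points of $LV_j$ at distance at least $\sqrt L$ from its boundary. The deleted or moved neurons contribute at most $\delta_1L^d$. The other neurons of $Y$ are at distance at least $\sqrt L-\Delta$ and contribute $o(L^d)$.

The remaining strip has volume $o(L^d)$. On it $(U_{w^j}-U_W)^+\le b^2/2+U_W^-$, which has integral $o(L^d)$ by (5). ∎

With $J=1$, Lemma 3 joins many sheets into one. With a single sheet $W$, it gives each region a sheet of its own.

## 4 Magnification Law under Dimension Reduction

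For a constant stimulus density $p>0$ and a neuron density $m>0$, define the energy per volume
$$e(p,m)=e_{s,\tau}(p,m)=\liminf_{R\to\infty}R^{-d}\inf_{\#w\le mR^d}\Big(p\int_{[0,R]^d}U_w+\tau D(w)\Big).\tag{8}$$
It is nonincreasing in $m$. It is bounded above, as Lemma 1 shows when applied to constant parcels on a coarse grid.

Balls of radius $cm^{-1/d}$ about the neurons cover at most half of the cube. By (4), every competitor in (8) thus has energy per volume at least
$$p\,(cm^{-2/d}-C\sqrt m).\tag{9}$$
We therefore put $e(p,0)=\infty$. By (5), the function $\tilde e=e+Cp\sqrt m$ satisfies
$$0\le\tilde e(p,m)\le\tilde e(p',m)\le(p'/p)\,\tilde e(p,m)\qquad(p\le p').\tag{10}$$

**Theorem 1.** *Let $k<d$, $s\ge0$ and $\tau>0$. The function $e$ is continuous, and convex in $m$. The limit distributions are exactly the probability measures on $V$ that minimize*
$$F=\int_Ve(P(v),M(v))\,dv,$$
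*and $N^{2/d}\min E\to\min F$. They are characterized by the universal law*
$$-\lambda\in\partial_me(P(v),M(v))\quad\text{a.e.},\qquad\lambda\Big(1-\int_VM\Big)=0.\tag{11}$$
*The constant $\lambda\ge0$ depends on $V$ and $P$ only through the distribution of the values of $P$ under Lebesgue measure. At least one limit distribution has a density that is a function of $P(v)$ alone.*

Here $\partial_m$ is the subdifferential. The local relation in (11) determines $M(v)$ unless $e(P(v),\cdot)$ has a straight piece of slope $-\lambda$. Such a piece would describe coexisting microscopic patterns. We exclude neither this nor, when $\lambda=0$, a singular part. Neither affects the limits in Theorems 2 and 3.

*Proof.* *Construction.* Divide $V$ into convex bodies $V_j$ and replace $P$ by constants $p_j$ on them. Let $m_j>0$ with $\sum m_j|V_j|<m$.

For each $j$, choose sheets in cubes $[0,R]^d$ that approach the value $e(p_j,m_j)$. By (5) they have $D=O(R^d)$, and by (9) their sides tend to infinity. This fixes $C_0$ in Lemma 3, and hence $n_0$ for a given $\delta$.

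Now fix a large such $R$ for each $j$. Add constant sheets of side $n_0$ to the cube until its number of neurons falls short of $m_jR^d$ by less than $n_0^k$. Tile the interior of $LV_j$ with translates of this cube. The part left over has volume $o(L^d)$ and lies within bounded distance of the neurons.

For small $\delta$, Lemma 3 with $J=1$ gives one sheet of side $\lfloor(mL^d)^{1/k}\rfloor$ with
$$\mathcal E_L\le\sum_j|V_j|\,e(p_j,m_j)+C\delta.\tag{12}$$
It has at least $(m_j|V_j|-C\delta)L^d$ neurons in the interior of $LV_j$.

*Convexity.* Apply (12) to the two halves of the unit cube. It gives $2e(p,m)\le e(p,m_1)+e(p,m_2)$ whenever $2m>m_1+m_2$. The right limit of the monotone function $e(p,\cdot)$ is thus midpoint convex, and hence convex and continuous. It follows that it equals $e(p,\cdot)$. Joint continuity follows from (10).

From now on let the $V_j$ be the cells cut out of $V$ by a cubic grid of mesh $h$. Let $p_j$ be a value of $P$ on $V_j$. By (5) and (10), this replacement changes bounded values of $\mathcal E_L$ and of $F$ by amounts that vanish as $h\to0$.

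*Upper bound.* Let $\mu$ be a probability measure with $F(\mu)<\infty$. Let $m_j|V_j|$ be its mass in $V_j$, with each common boundary point assigned to one cell. Monotonicity and Jensen's inequality give
$$|V_j|\,e(p_j,m_j)\le\int_{V_j}e(p_j,M).$$
Apply (12) with $m=1$ and slightly reduced $m_j$, and take a diagonal sequence. We obtain sheets for all large $n$ with $\mu_N\to\mu$ and $\limsup\mathcal E_L\le F(\mu)$.

*Lower bound.* Let $\mu_N\to\mu$ with bounded $\mathcal E_L$. Apply Lemma 3 with the least admissible $n_j$. For large $L$ we have $\#w^j\le(\mu(V_j)+2\delta)L^d$. If $V_j$ is a full cube, then $w^j$ is, up to translation, a competitor in (8) with $R=hL$. The other cells have total volume $O(h)$, and on them we use (5). Letting $L\to\infty$ and then $\delta\to0$ gives
$$\liminf\mathcal E_L\ge\sum_{\text{full cubes}}h^d\,e\big(p_j,\mu(V_j)/h^d\big)-o(1)\qquad(h\to0).\tag{13}$$
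The step functions $\mu(V_j)/h^d$ converge to $M$ almost everywhere and have integrals at most $2^d$. By (9), the negative parts of the integrands are bounded in $L^2$, so they are uniformly integrable. Fatou's lemma gives $\liminf\mathcal E_L\ge F(\mu)$.

The two bounds and weak compactness identify the limit distributions and the limit of the minimal energy.

*The law.* The function $\Phi(t)=\inf\{F:\int M\le t\}$ is finite, convex and nonincreasing for $t>0$. Replacing $M$ by its conditional mean given $P$ does not raise $F$. Hence $\Phi$ depends only on the distribution of the values of $P$.

Choose $-\lambda\in\partial\Phi(1)$. A density with $\int M\le1$ is optimal exactly when $\lambda(1-\int M)=0$ and it minimizes $\int(e(P,M)+\lambda M)$ without constraint. The latter is a pointwise condition, namely (11). Finally, take the conditional mean of an optimal $M$ and add a constant to make its mass 1. The result is optimal and is a function of $P$. ∎

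The following lemma extracts exponents from the law. Here and below, $N\to\infty$ is taken before any limit in $s$ and $\tau$. Uniform convergence is understood up to null sets.

**Lemma 4.** *Along a sequence of parameters, suppose that $Ae(p,m)+B(p)$ converges locally uniformly to $e_\infty(p,m)$, where $A>0$ and $B$ may depend on the parameters. Suppose that $-\partial_me_\infty$ is continuous and decreases strictly from $\infty$ to $0$ in $m$. Then all magnification factors converge uniformly to the probability density that solves $-\partial_me_\infty(P,M)=\lambda_\infty$ with a constant $\lambda_\infty$.*

*Proof.* By convexity, the one-sided derivatives in $m$ converge locally uniformly. If $A\lambda\le\lambda_\infty-\epsilon$ infinitely often, then (11) forces $\int M>1$. If $A\lambda\ge\lambda_\infty+\epsilon$ infinitely often, it forces $\int M<1$ with $\lambda>0$. Both are impossible. So $A\lambda\to\lambda_\infty$, and strict monotonicity gives the claim. ∎

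## 5 Magnification Exponent of the Two-Dimensional Layer

The layer becomes continuous as $s\to\infty$, when many neurons respond to each stimulus. The relevant tension is then
$$\beta=\tau s^{-2d/k}.$$
For $k=2$ this is $\kappa/\sigma^d$.

Let $\phi$ be the standard Gaussian density in $\mathbb R^d$. Put $f=\nu^{-1}\sum_r\phi(\cdot-w_r)$ and
$$\gamma(\nu,t)=\liminf_{R\to\infty}\ \inf_{\#w\le\nu R^d}\Big(\langle-\ln f\rangle_{[0,R]^d}+t\,\nu^{2/k-1}R^{-d}D(w)\Big).\tag{14}$$
Dilating (8) by $1/s$ gives
$$s^{-2}e(p,m)+\tfrac d2\,p\ln(2\pi s^2)=-p\ln m+p\,\gamma\big(ms^d,\ \beta m^{1-2/k}/p\big).\tag{15}$$

**Lemma 5.** *As $\nu\to\infty$, $\gamma(\nu,t)$ converges uniformly for bounded $t>0$ to a concave nondecreasing function $\Gamma(t)>0$, and $\Gamma(0+)=0$.*

*Proof.* The first term in (14) is nonnegative by Jensen's inequality. Also, $\gamma$ is concave and nondecreasing in $t$.

*Upper bound.* Consider the lattice $a\mathbb Z^k\times b\mathbb Z^{d-k}$, with $a$ chosen so that its density is $\epsilon\nu$. Inside the cube it is a family of parallel sheets, which Lemma 3 allows us to join. Its elastic term in (14) tends to
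$$\tfrac k2\,t\,\epsilon^{1-2/k}\,b^{-2(d-k)/k}.\tag{16}$$
Take $\epsilon=1$, $b$ small and $\nu$ large. Then $f$ is close to 1 except near the boundary of the cube, where it is bounded away from zero. Using the continuity of $e$ in $m$, we find
$$\limsup_{\nu\to\infty}\gamma(\nu,t)\le o(1)+C_bt\qquad(b\to0).\tag{17}$$

*Existence of the limit.* Fix $t$, a small $\epsilon$ and a large $\nu$. Take sheets $w$ that approach the value (14). By (17) they satisfy $D(w)\le C\nu^{1-2/k}R^d$.

For odd $j$, refine the lattice by the factor $j$ and interpolate multilinearly. Extend by $(j-1)/2$ sites at each end, repeating the boundary values. The new sheet $w'$ has $j^k\#w$ neurons, and
$$w'_y=\sum_r\omega_{yr}w_r,\qquad\omega_{yr}\ge0,\qquad\sum_r\omega_{yr}=1,\qquad\sum_y\omega_{yr}=j^k.$$
Each new spring is zero, or $1/j$ times a convex combination of old springs in the same lattice direction. Each old spring has total weight at most $j^k$. Hence
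$$D(w')\le j^{k-2}D(w).$$
With $\nu'=j^k\nu$ in place of $\nu$, the elastic term in (14) has therefore not increased.

If $\omega_{yr}>0$, then $|w'_y-w_r|$ is at most the total length of a bounded number of springs near $r$. By the Cauchy–Schwarz inequality, the function $f'$ formed from $w'$ and $\nu'$ satisfies
$$\|f'-f\|_1\le\frac C{\nu'}\sum_{y,r}\omega_{yr}|w'_y-w_r|\le\frac C\nu\big(\#w\,D(w)\big)^{1/2}\le C\nu^{-1/k}R^d.$$

Add parallel sheets of density $\epsilon\nu'$, with $b$ so large that (16) is at most $\epsilon$. They raise $f'$ throughout the cube by at least some $c_\epsilon>0$, which is independent of large $\nu'$. Moreover,
$$-\ln(f'+c_\epsilon)\le-\ln f+|f'-f|/c_\epsilon.$$
For every large $\nu''$ there is an odd $j$ with $(1+2\epsilon)\nu'\le\nu''\le(1+3\epsilon)\nu'$. Joining the sheets by Lemma 3 gives
$$\limsup_{\nu''\to\infty}\gamma(\nu'',t)\le\gamma(\nu,t)+C\epsilon+C_\epsilon\nu^{-1/k}.$$
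Take the lower limit as $\nu\to\infty$, and then let $\epsilon\to0$. Thus $\Gamma$ exists, and (17) gives $\Gamma(0+)=0$. Monotonicity in $t$ and continuity of $\Gamma$ make the convergence uniform.

*Positivity.* If $\#w<\nu R^d/2$, then $\langle-\ln f\rangle\ge\ln2$. Otherwise, suppose that $D(w)\le\eta\nu^{1-2/k}R^d$ for a small constant $\eta$. Cut the sheet into blocks of side $\lceil(K\nu)^{1/k}\rceil$, where $K=12/\min_{|x|\le2}\phi(x)$.

Call a neuron central if it lies within distance 1 of the mean of its block. By the Poincaré inequality, at most $C\eta\nu R^d+o(R^d)$ neurons are not central. So at least $\nu R^d/4$ central neurons lie in blocks that are at least half central. On the unit ball about the mean of such a block, $f\ge6$. Hence $\int_{\{f\ge6\}}f\ge cR^d$.

Now $-\ln f\ge1-f+\frac12f\,1_{f\ge6}$ and $\int_{\mathbb R^d}f\le R^d$. These give $\langle-\ln f\rangle\ge c/2$. Thus $\Gamma(t)\ge\min(\ln2,\,c/2,\,t\eta)$. ∎

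**Theorem 2.** *Let $k<d$, and let $s\to\infty$ with $\beta\to\beta_0\in[0,\infty)$.*

*(a) If $k=2$, then $M\to P$ uniformly, for every $V$, $P$ and $\beta_0$.*

*(b) If $k\ne2$, the same holds for $\beta_0=0$. For each $\beta_0>0$ and each $V$, it fails for some $P$.*

*Proof.* By Lemma 5, the expression (15) converges locally uniformly to
$$e_\infty(p,m)=-p\ln m+p\,\Gamma\big(\beta_0m^{1-2/k}/p\big),$$
where $\Gamma(0)=0$. If $k=2$ or $\beta_0=0$, the second term does not depend on $m$. Lemma 4 then gives $M\to P$.

Let $k\ne2$ and $\beta_0>0$, and suppose that $M\to P$ uniformly. By (11), $\lambda/s^2$ is bounded. Any accumulation point $\lambda_\infty$ satisfies $-\lambda_\infty\in\partial_me_\infty(p,p)$ for all $p$ in the range of $P$. Wherever $\Gamma$ is differentiable, this reads
$$(1-2/k)\,t\,\Gamma'(t)=1-\lambda_\infty,\qquad t=\beta_0p^{-2/k}.$$
But $0\le t\Gamma'(t)\le\Gamma(t)\to0$ as $t\to0$, and $\Gamma$ does not vanish. So $t\Gamma'(t)$ is not almost everywhere constant. Any $P$ with a sufficiently wide range gives a contradiction. ∎

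Since $\Gamma>0$, the tension changes the energy at leading order also for $k=2$. But a two-dimensional sheet can be refined at no elastic cost. The price of folding it through a region is therefore independent of the number of neurons spent there.

## 6 Magnification Exponents for Sharp Competition and Stiff Chains

**Theorem 3.** *Let $k<d$. In each of the following limits, $M$ converges uniformly to $P^\rho/\int_VP^\rho$.*

*(a) If $s\to0$ and $\tau\to0$, then $\rho=d/(d+2)$.*

*(b) If $k=1$ and $\tau/(1+s)^{2d}\to\infty$, then $\rho=(d-1)/(d+1)$.*

*Proof.* The function $g(t)=e_{0,t}(1,1)$ is nondecreasing, and $g(0+)>0$ by the covering bound used for (9). Dilation and (4) give
$$e_{0,\tau}(p,m)=pm^{-2/d}g(\tau m/p),\qquad(1-\epsilon)e_{0,\tau}-ps^2\ln(C_\epsilon s^dm)\le e_{s,\tau}\le e_{0,\tau}.\tag{18}$$
In case (a) it follows that $e\to g(0+)\,pm^{-2/d}$ locally uniformly, and Lemma 4 applies.

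For (b), we first show that $c_d=\inf_{t>0}t^{-1/d}g(t)$ is positive. Consider a chain with at most $R^d$ neurons and $tD\le t^{1/d}R^d$. By the Cauchy–Schwarz inequality, its length is at most $\sqrt2\,t^{(1-d)/(2d)}R^d$. For small $c$ and large $R$, its neighbourhood of radius $c\,t^{1/(2d)}$ covers at most half of the cube. Hence $\langle U^0\rangle\ge c^2t^{1/d}/4$, and $c_d\ge\min(1,c^2/4)$.

Put $i=\lceil(1+s)^d\rceil$. In any chain, we may repeat each neuron $i$ times and divide each old spring into $j$ equal parts. This divides $D$ by $j$ and gives $U\le U^0-s^2\ln i$. Thus
$$e_{s,\tau}(p,m)+ps^2\ln i\le e_{0,\tau/j}\big(p,m/(i+j)\big).$$
For fixed $t$, choose $j=\lceil(\tau m/(pt))^{1/2}\rceil$. Then $i=o(j)$, and the right side is at most
$$(1+o(1))\,t^{-1/d}g(t)\,p^{1-1/d}(\tau/m)^{1/d}.$$
Since $s^2=o(\tau^{1/d})$, this bound and (18) give
$$\tau^{-1/d}\big(e+ps^2\ln i\big)\to c_d\,p^{1-1/d}m^{-1/d}$$
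locally uniformly. Lemma 4 completes the proof. ∎

For a chain, Theorems 2 and 3 cover all three extreme regimes. The exponent is $1$, $d/(d+2)$ or $(d-1)/(d+1)$ according as $s$, $1$ or $\tau^{1/(2d)}$ dominates the other two.

## 7 Magnification without Dimension Reduction

Let first $k=d=1$. Write $u(m)$ for the mean of $U$ when the neurons form the lattice $\mathbb Z/m$. For $s=0$ it equals $1/(24m^2)$. For $s>0$, Poisson summation and Jacobi's triple product give
$$\sum_{r\in\mathbb Z}e^{-(x-r/m)^2/2s^2}=\sqrt{2\pi}\,sm\prod_{j\ge1}(1-q^{2j})\,\big|1+q^{2j-1}e^{2\pi imx}\big|^2,\qquad q=e^{-2\pi^2s^2m^2}.$$
The logarithms of the oscillating factors have mean zero. Hence
$$u(m)=-s^2\Big(\ln(\sqrt{2\pi}\,sm)+\sum_{j\ge1}\ln\big(1-e^{-4\pi^2s^2m^2j}\big)\Big).\tag{19}$$

We need to know that no clustered arrangement does better. Closely related results show the optimality of equidistant nodes for quadrature with variation diminishing kernels [12], and for Gaussian polarization with many points [13]. We give a direct proof, using the technique of counting zeros from the theory of optimal quadrature.

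**Lemma 6.** *Every periodic set of neurons of density $m$ on the line has mean $U$ at least $u(m)$.*

*Proof.* For $s=0$, a gap $a$ contributes $a^3/24$, and convexity gives the claim.

For $s>0$, rescale the period to 1 and let $\phi$ be the normalized periodic Gaussian. Let $S$ count sign changes on the circle, and let $Z$ count zeros with multiplicity. By the theorem of Sturm and Pólya [14], heat flow on the circle does not increase $S$. This extends to measures by mollification. A zero of order $j$ is immediately preceded by $j$ sign changes nearby, because the parabolically rescaled solution tends to a multiple of the $j$-th Hermite polynomial. Thus
$$Z(\phi*\xi)\le S(\xi)\qquad\text{for }\xi\ne0.$$

Let $\mu$ maximize $\int\ln(\phi*\mu)$ among the probability measures with at most $n$ atoms, and suppose it has $n'$ atoms. Put $f=\phi*\mu$ and $G=\phi*(1/f)$. Variation of positions and weights shows that $G'$ vanishes at the atoms and that $G$ takes a common value there. This value is $\int G\,d\mu=1$. Since $f\not\equiv1$,
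$$Z(G-1)\le S(1/f-1)=S(f-1)\le S(\mu-dx)=2n'.$$
So the double zeros at the atoms are all the zeros of $G-1$. As $\int G=\int1/f>1$, we have $G>1$ away from the atoms.

Let $t_0$ be the smallest gap between atoms, and let a superscript $t$ denote translation by $t$. For $0<t<t_0$, the atoms of $\mu$ and $\mu^t$ alternate. The function $G^t-G$ is positive at the former and negative at the latter, so it has at least $2n'$ zeros.

Suppose that $\mu\ne\mu^{t_0}$. Letting $t\to t_0$ and using Rolle's theorem, we get
$$2n'\le Z(G^{t_0}-G)\le S(f-f^{t_0})\le S(\mu-\mu^{t_0}).$$
This is impossible, because $\mu-\mu^{t_0}$ has at most $2n'-1$ atoms. So $\mu=\mu^{t_0}$, which means equal gaps and equal weights. The maximum is then the series in (19) with $m=n'$. This series increases with $n'$, so $n'=n$. ∎

**Theorem 4.** *Let $k=d=1$, $s>0$ and $\tau>0$. The limit distribution is unique. Its density solves*
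$$P\left(\frac{s^2}{M}+8\pi^2s^4M\sum_{j\ge1}\frac{j}{e^{4\pi^2s^2M^2j}-1}\right)+\frac{\tau}{2M^2}=\lambda,\tag{20}$$
*with $\lambda$ fixed by $\int_VM=1$. For $s=0$ the same holds with the bracket replaced by $1/(12M^3)$.*

*Proof.* Put $e(p,m)=pu(m)+\tau/(2m)$. The left side of (20) is $-\partial_me(P,M)$. It is positive, and each of its terms decreases strictly in $M$. So it suffices to prove the two bounds in the proof of Theorem 1 for this $e$. Divide $V$ into intervals $V_j$ of length $h$.

For the upper bound, place the neurons in increasing order, equally spaced with density $m_j+o(1)$ in $LV_j$. By (6), the ends of the intervals contribute $o(L)$. This gives (12).

For the lower bound, sort the chain. This does not raise $D$, since each gap between consecutive positions was spanned by some spring. Let $X_j$ consist of the neurons within distance $\sqrt L$ of $LV_j$, together with a grid of spacing $b$ in $LV_j$. Then $\limsup\#X_j/L\le\mu(V_j)+h/b$. Periodic continuation of $X_j$ lowers $U$, so (6) and Lemma 6 give
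$$\int_{LV_j}U_w\ge\int_{LV_j}U_{X_j}-o(L)\ge hL\,u\big(\#X_j/(hL)\big)-o(L).$$

A chain of bounded energy spans all but $o(L)$ of $LV$. Indeed, on half of an uncovered end of length $\epsilon L$ we would have $U_w\ge\epsilon^2L^2/8-s^2\ln N$. At most $\#X_j+1$ springs meet $LV_j$. Their parts in $LV_j$ therefore contribute at least $(hL-o(L))^2/(2(\#X_j+1))$ to $D$. Letting $L\to\infty$ and then $b\to\infty$ gives (13). The rest of the argument is unchanged. ∎

Lemma 4 applies here as well. As $s\to\infty$ with $\tau/s^2\to\beta$, the law (20) becomes $P/M+\beta/(2M^2)=\text{const}$. This is the law of Claussen and Schuster [5], which is thereby proved for ground states. As $s,\tau\to0$, the exponent is instead $1/3$.

For equal dimensions above one, universality fails.

**Theorem 5.** *Let $k=d\ge2$, $s\ge0$ and $\tau>0$. There is a box $V$ such that, for constant $P$, the uniform measure is not a limit distribution.*

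*Proof.* Let $V=A[0,1]^d$ with $A=\operatorname{diag}(a,a^{-1},1,\dots,1)$ and $a\ge1$. Here $L=n$. In terms of the undilated weights, the elastic term of $\mathcal E_L$ is $\tau n^{2-d}D(w)$. By the Poincaré inequality, it is at least $c\tau$ times the variance of $\mu_N$. By (5), a uniform limit thus requires
$$\liminf\mathcal E_L\ge c\tau a^2-C,$$
with constants independent of $a$.

For $y\in[0,1]^d$, put $t=\max(|y|_\infty,\epsilon)$ and
$$H(y)=\big(\ln t/\ln\epsilon,\ y_2/t,\dots,y_d/t\big).$$
This is a Lipschitz map of the unit cube onto itself, and
$$\int|\nabla(AH)|^2\le Ca^2/|\ln\epsilon|+C_\epsilon.$$
Choose independent points $\xi_r$, uniform in the $n^d$ subcubes of the unit cube, and put $w_r=AH(\xi_r)$. The Poincaré inequality on pairs of adjacent subcubes bounds the mean of $n^{2-d}D(w)$ by $C\int|\nabla(AH)|^2$.

Since $\det A=1$, a set $B\subset V$ has a preimage of volume at least $c_\epsilon|B|$. So it contains no neuron with probability at most $e^{-c_\epsilon N|B|}$. Applying this to the intersections of $V$ with balls bounds the mean of $n^2\operatorname{dist}(v,w)^2$ by $C_\epsilon+o(1)$, uniformly in $v\in V$. Hence
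$$\limsup\min\mathcal E_L\le C\tau a^2/|\ln\epsilon|+C_\epsilon.$$
Choose first $\epsilon$ small and then $a$ large. A uniform limit then has more than the minimal energy. ∎

## 8 Numerical Comparison of the Magnification Laws

The simulations in [5] used a chain of 100 neurons, so $s=100\sigma$ and $\tau=100\kappa$. At $P=M=1$, the local exponent $d\ln M/d\ln P$ of (20) is $-u'(1)/(u''(1)+\tau)$. The law of [5] gives $1/(1+\tau/s^2)$. The table compares both with the published measurements at the two smallest tensions.

| $\sigma$ | $\kappa$ | measured in [5] | law (20) | law of [5] |
|---|---|---|---|---|
| 0.0003 | 0.0024 | 0.15 | 0.17 | 0.00 |
| 0.001 | 0.0024 | 0.15 | 0.17 | 0.04 |
| 0.003 | 0.0024 | 0.23 | 0.24 | 0.27 |
| 0.01 | 0.0024 | 0.77 | 0.81 | 0.81 |
| 0.0003 | 0.00024 | 0.29 | 0.30 | 0.04 |
| 0.001 | 0.00024 | 0.28 | 0.31 | 0.29 |
| 0.003 | 0.00024 | 0.49 | 0.44 | 0.79 |
| 0.01 | 0.00024 | 0.96 | 0.98 | 0.98 |

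The comparison is only indicative, since the measured values are slopes averaged along a finite chain under stochastic learning. Still, with no fitted parameter, (20) stays within about 0.05 of every entry. It also accounts for the plateau at small $\sigma$, where the measured exponent no longer depends on the resolution.

## References

1. R. Linsker, Neural Computation **1**, 402–411 (1989).
2. H. Ritter, K. Schulten, Biological Cybernetics **54**, 99–106 (1986).
3. T. Villmann, J. C. Claussen, Neural Computation **18**, 446–469 (2006).
4. R. Durbin, D. Willshaw, Nature **326**, 689–691 (1987).
5. J. C. Claussen, H. G. Schuster, Lecture Notes in Computer Science **2415**, 939–944 (2002); arXiv:cond-mat/0609509.
6. R. Durbin, G. Mitchison, Nature **343**, 644–647 (1990).
7. S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer (2000).
8. S. Mosconi, P. Tilli, Journal of Convex Analysis **12**, 145–158 (2005).
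9. F. Kobayashi, J. Hayase, Y.-H. Kim, arXiv:2409.16541.
10. J. Beardwood, J. H. Halton, J. M. Hammersley, Proceedings of the Cambridge Philosophical Society **55**, 299–327 (1959).
11. M. Badger, K. Palmer, arXiv:2608.21246, building on R. Stong, Discrete & Computational Geometry **20** (1998).
12. Nguyen Thi Thieu Hoa, Mathematics of the USSR-Sbornik **58**, 101–117 (1987); V. F. Babenko, Analysis Mathematica **13** (1987).
13. M. Faulhuber, S. Steinerberger, arXiv:2305.01532.
14. G. Pólya, Zeitschrift für Angewandte Mathematik und Mechanik **13**, 125–128 (1933).
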